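\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\Nloss}{\mathit{Nloss}}
\newcommand{\css}{\textsc{CSS}}
\newcommand{\mfs}{\textsc{MinFairnessScores}}

\title{Fair Column Subset Selection Below the Leverage-Score Optimum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In fair column subset selection the rows of a matrix are divided into groups, and one set of columns has to reconstruct every group almost as well as that group's own best rank-$k$ approximation. A sufficient condition for relative error $(1-\epsilon)^{-1/2}$ is that the selected leverage scores add up to $k-\epsilon$ in each group. For two groups, Matakos, Ordozgoiti and Thejaswi obtain this error with about $1.5c$ columns, where $c$ is the size of the smallest set that meets the condition. We obtain the same error, deterministically and in polynomial time, with at most
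\[
\min\bigl\{c,\ \sqrt{2kc}+O(k^{3/4}c^{1/4})\bigr\}
\]
columns, however small $\epsilon$ is. The bound $c$ extends to every fixed number $g$ of groups. The square-root bound extends to arbitrary $g$, with leading term $\sqrt{gkc}$. We also determine the dependence on $\epsilon$, and prove lower bounds that match our column counts, including the leading constant.
\end{abstract}

\section{Introduction}\label{sec:intro}

A low-dimensional summary of a dataset is often the only version of the data that later stages of an analysis get to see. If the summary describes one part of the population poorly, those stages inherit the defect. This happens with principal component analysis~\cite{samadi}, and it can also happen with \emph{column subset selection} (\css), where the summary consists of a few of the original attributes.

Matakos, Ordozgoiti and Thejaswi~\cite{matakos} introduced a fair version of \css. The rows of the matrix belong to two groups, a common set of columns is chosen, and the reconstruction error of each group is divided by the error of its own best rank-$k$ approximation. Their guarantee rests on a theorem of Papailiopoulos, Kyrillidis and Boutsidis~\cite{pkb}: if the chosen columns carry leverage score at least $k-\epsilon$ in a group, then the relative error of that group is at most $(1-\epsilon)^{-1/2}$. Let $c$ be the least number of columns that reach this threshold in all groups. They prove that computing $c$ is NP-hard, and their main theorem reaches the threshold, and hence the error bound, with $\lceil 3c/2\rceil+1$ columns. They ask whether the factor $3/2$ can be lowered, and what can be done for more than two groups.

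Standard tools give two first answers for $g$ groups. Rounding a linear program reaches the threshold with $c+g-1$ columns (Observation~\ref{obs:lp}). For two groups this is optimal unless $\mathrm{P}=\mathrm{NP}$. Alternatively, running the algorithm of Guruswami and Sinop~\cite{gs} on each group gives the error bound with about $gk/\epsilon$ columns. When $\epsilon\le gk/c$, neither bound is appreciably smaller than $c$.

The threshold, however, serves only to certify the reconstruction error. \emph{If $c$ columns reach the threshold, how many are needed for the error that it certifies?} We show that the answer is about $\sqrt{gkc}$ in the worst case, once $c$ is large compared with $gk$. The reason is that a selected column does two things. It helps to recover the top singular subspace, and its own error disappears. If a column with score $\ell$ is selected at rate $s$, then imperfect recovery costs about $\ell/s$ times its squared residual, while its own reconstruction saves $s$ times the same quantity. The two cancel at $s=\sqrt{\ell}$. The remaining difficulty is to obtain this cancellation for all groups from a single set of columns.

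We prove the following results.
\begin{itemize}
\item For any number of groups, a deterministic polynomial-time algorithm attains relative error $(1-\epsilon)^{-1/2}$ in every group with $\sqrt{gkc}+O((gk)^{3/4}c^{1/4}+gk)$ columns. The hidden constant is absolute. The same count even suffices for relative error $(1+\epsilon/k)^{1/2}$.
\item For every fixed number of groups, a second polynomial-time algorithm attains relative error $(1-\epsilon)^{-1/2}$ with at most $c$ columns. Thus the NP-hardness of computing $c$ costs no columns.
\item In the worst case, $c$ columns are necessary when $c\le gk$, and $\sqrt{gkc}-O(gk)$ are necessary when $c>gk$ and $\epsilon$ is small. Theorems~\ref{thm:main} and~\ref{thm:lower} give matching bounds for every $\epsilon$.
\end{itemize}
The sets returned by our two algorithms need not reach the leverage-score threshold; no set smaller than $c$ does. What they retain is the Frobenius-norm guarantee of~\cite{matakos}.

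Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:problem} defines the problem. Section~\ref{sec:tuples} states the main theorem, and proves the lower bounds and the bound $c$. Section~\ref{sec:sqrt} proves the square-root bound, and Section~\ref{sec:conclusion} lists open questions.

\section{Related Work}\label{sec:related}

We draw on work in fair dimensionality reduction, column subset selection and the rounding of fractional solutions.

\medskip\noindent{\bf Fair dimensionality reduction.}
Samadi et al.~\cite{samadi} solve fair PCA with $g-1$ extra dimensions by an extreme-point argument. The closest work to ours is~\cite{matakos}, whose objective and parameter $c$ we adopt. Song, Vakilian, Woodruff and Zhou~\cite{song} later considered many groups, and gave a bicriteria algorithm with $O(k\log k)$ columns and ratio $O(k\log\log k\log n)$, where $n$ is the total number of columns. Their benchmark is the best solution of dimension $k$ shared by all groups. Here each group is compared with its own best subspace, whose error can be arbitrarily smaller.

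\medskip\noindent{\bf Column Subset Selection.}
Deterministic selection by leverage scores was analysed in~\cite{pkb}. That analysis also covers the spectral norm, which ours does not. Guruswami and Sinop~\cite{gs} found the optimal worst-case trade-off between the number $r$ of columns and the Frobenius error. Their proof contains an extra factor $(n-r)/(n-k)$, which implies that $O(\sqrt{kn})$ columns match the best rank-$k$ error of one matrix. Our bound depends on $c$ in place of $n$ and holds for many matrices together. Our lower bound uses the matrices of Deshpande and Vempala~\cite{dv}, with the error calculation of~\cite{gs}. Selecting a first set of columns and then sampling from its residual is the plan of~\cite{dv,bdm}. Belhadji, Bardenet and Chainais~\cite{bbc} exploit sparse or decaying scores when exactly $k$ columns are selected. Sampling by square roots of leverage scores was proposed by Yang, Zhang, Jin and Zhu~\cite{yang}, to improve a spectral-norm bound for one matrix.

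\medskip\noindent{\bf Rounding.}
Guessing large items and rounding a vertex of a linear program is a classical method for multidimensional knapsack~\cite{fc}. Our Lemma~\ref{lem:round} is modelled on the sub-isotropic rounding of Bansal~\cite{bansal}, which respects linear constraints while behaving almost like independent rounding. We make the walk deterministic by exponential weights and eigenvalue counting, as Levy, Ramadas and Rothvoss~\cite{lrr} do for discrepancy minimization.

\section{Problem statement}\label{sec:problem}

We write $[n]=\{1,\dots,n\}$ and $e_i$ for the $i$-th standard basis vector. Let $A$ be a matrix with $n$ columns and $A_k$ its best rank-$k$ approximation. For $T\subseteq[n]$, let $\Pi_T$ be the orthogonal projection onto the span of the columns of $A$ indexed by $T$. We put
\[
\err(A,T)=\|(I-\Pi_T)A\|_F^2,\qquad \tau(A)=\|A-A_k\|_F^2 .
\]
Enlarging $T$ never increases the error. We have $\err(A,T)\le\|A-Y\|_F^2$ for every $Y$ whose columns lie in the range of $\Pi_T$. Moreover,
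\begin{equation}\label{eq:residual}
\err(A,S\cup T)=\err(F,T),\qquad\text{where } F=(I-\Pi_S)A .
\end{equation}
We use the following result on ordinary \css.

\begin{theorem}[{\cite[Theorem 1.1]{gs}}]\label{thm:gs}
Given a matrix $A$ and integers $r\ge k\ge1$, one can find, deterministically and in polynomial time, a set $T$ of at most $r$ columns such that $\err(A,T)\le\frac{r+1}{r+1-k}\|A-A_k\|_F^2$.
\end{theorem}

(If $r$ is at least the rank of $A$, a column basis has error zero.) As in~\cite{matakos}, arithmetic is exact and the SVD is a polynomial-time primitive. Where we solve linear programs, the scores are taken to be given as rational numbers.

\medskip\noindent{\bf Fairness.}
The rows of $M\in\reals^{m\times n}$ are partitioned into groups $A^{(1)},\dots,A^{(g)}$, each of rank greater than $k$.

\begin{definition}[Accurate column subsets]
The relative reconstruction error of group $j$ under $T\subseteq[n]$ is
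\[
\Nloss_j(T)=\bigl(\err(A^{(j)},T)/\tau(A^{(j)})\bigr)^{1/2}.
\]
For $\epsilon\in(0,1)$, the set $T$ is \emph{$\epsilon$-accurate} if $\Nloss_j(T)\le(1-\epsilon)^{-1/2}$ for all $j\in[g]$.
\end{definition}

\begin{problem}
Given the groups, the rank $k$ and $\epsilon\in(0,1)$, find an $\epsilon$-accurate set with few columns.
\end{problem}

Throughout, $K=gk$ and $\eta_0=\epsilon/(1-\epsilon)$, so that $1+\eta_0=(1-\epsilon)^{-1}$. For $c>0$ we define $R(c)$ as the positive root of
\begin{equation}\label{eq:R}
R^2+\eta_0cR=Kc .
\end{equation}
Thus $R(c)\le\min\{\sqrt{Kc},\,K/\eta_0\}$, and $R(c)\to\sqrt{Kc}$ as $\epsilon\to0$.

\medskip\noindent{\bf Limitations.}
Equation~\eqref{eq:R} comes from giving each group its own copy of the hard matrix of~\cite{dv,gs}.

\begin{observation}\label{obs:blocks}
Let $n=Kb$ for an integer $b\ge2$. There is an instance with $n$ columns in which every $\epsilon$-accurate set has at least $R(n)$ elements.
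\end{observation}

\begin{proof}
Divide the columns into $K$ blocks of size $b$ and assign $k$ blocks to each group. Let $\mu>0$. For each of its blocks, a group has the rows $e_i^\top$ for all $i$ in the block, and one more row equal to $\mu^{-1/2}$ times the indicator of the block. The Gram matrix of a block is $I+\mu^{-1}\mathbf{1}\mathbf{1}^\top$, so $\tau(A^{(j)})=k(b-1)$.

After $r$ columns of a block are selected, the Schur complement on the other $b-r$ is $I+(r+\mu)^{-1}\mathbf{1}\mathbf{1}^\top$. The error of the block is its trace,
\[
\psi(r)=(b-r)\Bigl(1+\frac1{r+\mu}\Bigr)=b-1-r+\frac{b+\mu}{r+\mu},
\]
which is convex for $r\ge0$. The error of a group is the sum of the errors of its blocks.

Consider an $\epsilon$-accurate set of size $t$, and let $r=t/K$. Summing over the groups and applying Jensen's inequality gives $\psi(r)\le(1+\eta_0)(b-1)$. Hence $b\le(r+\mu)(r+\eta_0b)$, that is,
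\[
Kn\le(t+K\mu)(t+\eta_0n).
\]
Each of the finitely many integers $0\le t<R(n)$ satisfies $t(t+\eta_0n)<Kn$. A sufficiently small $\mu$ therefore excludes all of them.
\end{proof}

\section{Tuples of leverage scores}\label{sec:tuples}

We first recall the covering problem that defines $c$. We then state the main theorem, show that it is tight, and prove the part of it that concerns a fixed number of groups.

\begin{definition}[Leverage scores]
Fix top-$k$ right singular vectors of $A^{(j)}$, and let $P^{(j)}\in\reals^{n\times n}$ be the orthogonal projection onto their span. The leverage score of column $i$ in group $j$ is $\ell_{ij}=P^{(j)}_{ii}$. We write $\ell_i=\max_j\ell_{ij}$.
\end{definition}

Note that $A^{(j)}_k=A^{(j)}P^{(j)}$, that $\sum_i\ell_{ij}=k$, and that $\sum_i\ell_i\le K$.

\begin{theorem}[{\cite{pkb}, in the form of~\cite[Theorem 1]{matakos}}]\label{thm:pkb}
If $\sum_{i\in S}\ell_{ij}\ge k-\epsilon$, then $\Nloss_j(S)\le(1-\epsilon)^{-1/2}$.
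\end{theorem}

\begin{problem}[\mfs~\cite{matakos}]
Call $S\subseteq[n]$ \emph{feasible} if $\sum_{i\in S}\ell_{ij}\ge k-\epsilon$ for all $j\in[g]$. Find a feasible set of minimum size.
\end{problem}

We call this minimum size the \emph{score optimum}. The following standard argument (cf.~\cite{fc}) approximates it additively.

\begin{observation}\label{obs:lp}
Suppose that some subset of $U\subseteq[n]$ of size $c$ satisfies $\sum_{i}\ell_{ij}\ge\theta_j$ for all $j\in[g]$. Then a subset of $U$ of size at most $c+g-1$ satisfying these inequalities can be found in polynomial time.
\end{observation}

\begin{proof}
Minimize $\sum_ix_i$ over $x\in[0,1]^U$ subject to $\sum_i\ell_{ij}x_i\ge\theta_j$ for all $j$, and return the support of an optimal vertex. The value is at most $c$, and the vertex has at most $g$ fractional coordinates. If it has any, then at most $c-1$ coordinates equal one.
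\end{proof}

For two groups this already replaces $\lceil3c/2\rceil+1$ by $c+1$. Since \mfs\ is NP-hard~\cite[Theorem 2]{matakos}, further progress has to come from accurate sets that are not feasible. This is what our main theorem provides.

\begin{theorem}\label{thm:main}
Let $c$ be the score optimum and $R=R(c)\le\sqrt{gkc}$.
\begin{enumerate}
\item[(a)] For arbitrary $g$, a deterministic polynomial-time algorithm returns an $\epsilon$-accurate set of size at most
\[
\bigl(\sqrt{R+K+g+1}+\sqrt K+\sqrt{g+1}\bigr)^2=R+O\bigl(\sqrt{KR}+K\bigr).
\]
\item[(b)] For every fixed $g$, a deterministic polynomial-time algorithm returns an $\epsilon$-accurate set of size at most $c$.
\end{enumerate}
In particular, for two groups the smaller of the two sets has at most $\min\{c,\sqrt{2kc}+O(k^{3/4}c^{1/4})\}$ columns.
\end{theorem}

Part~(b) is Theorem~\ref{thm:c} below, and part~(a) is proved in Section~\ref{sec:sqrt}. We begin with the lower bounds.

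\begin{theorem}\label{thm:lower}
Fix any $g$, $k$ and $\epsilon$, and an integer $c\ge k$. There is an instance with score optimum at most $c$ in which every $\epsilon$-accurate set has at least $c$ elements if $c\le K$, and at least $\max\{K,R(c)-K\}$ elements if $c\ge K$.
\end{theorem}

\begin{proof}
{\bf Case $c\le K$.} Choose $k$-element sets $U_1,\dots,U_g$ with union $[c]$, and $a$ with $0<a^2<1-\epsilon$. Group $j$ has the rows $e_i^\top$ for $i\in U_j$, and the row $ae_{c+1}^\top$. Its scores are one on $U_j$ and zero elsewhere, so the score optimum is $c$. A set that omits an element of $U_j$ leaves error at least $1>a^2/(1-\epsilon)=\tau(A^{(j)})/(1-\epsilon)$.

{\bf Case $c\ge K$.} The previous case gives an instance that needs $K$ columns. Since $R(c)\le\sqrt{Kc}\le c$, this suffices if $c<2K$. Otherwise, apply Observation~\ref{obs:blocks} with $n=K\lfloor c/K\rfloor$. The score optimum is at most $n\le c$. Dividing~\eqref{eq:R} by $c^2$ shows that $R(c)/c$ decreases with $c$. Hence $R(n)\ge(n/c)R(c)\ge R(c)-K$.
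\end{proof}

As a worst-case bound in terms of $g,k,\epsilon,c$, Theorem~\ref{thm:main} is therefore exact when $c\le K$, tight up to a factor $1+o(1)$ when $R/K\to\infty$, and tight up to an absolute constant in all cases. The restriction on $g$ in part~(b) is also needed.

\begin{observation}
If $g$ is part of the input, finding an $\epsilon$-accurate set no larger than the score optimum is NP-hard, even for $k=1$ and $\epsilon=1/2$.
\end{observation}

\begin{proof}
Given a graph on $[n-1]$, create for each edge $uv$ a group with rows $(e_u+e_v)^\top$ and $\frac12e_n^\top$. Its scores are $1/2$ at $u$ and at $v$, so the score optimum is the vertex cover number. The group has $\tau=1/4$, and its error is at least $2$ unless $u$ or $v$ is selected. Hence every $\epsilon$-accurate set contains a vertex cover.
\end{proof}

\noindent{\bf Selecting at most $c$ columns.}
To recover the columns lost in Observation~\ref{obs:lp}, we show that one well-chosen column makes up for doubling the omitted leverage score.

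\begin{lemma}\label{lem:repair}
If $\sum_{i\in S}\ell_{ij}\ge k-2\epsilon$, then $\Nloss_j(S\cup\{i\})\le(1-\epsilon)^{-1/2}$ for some $i\in[n]$.
\end{lemma}

\begin{proof}
Write $A=A^{(j)}$, $P=P^{(j)}$ and $F=(I-\Pi_S)A$. Let $Z$ be the diagonal projection onto the coordinates outside $S$. Then $F=FZ$, $0\preceq ZPZ\preceq I$ and $\tr(ZPZ)\le2\epsilon$. Let $y_1,\dots,y_n$ be orthonormal eigenvectors of $F^\top F$ with eigenvalues $\sigma_1^2\ge\dots\ge\sigma_n^2$, and put $\alpha_t=y_t^\top ZPZy_t$. Then $\alpha_t\in[0,1]$ and $\sum_t\alpha_t\le2\epsilon$. Since $F(I-P)=(I-\Pi_S)(A-A_k)$,
\begin{equation}\label{eq:deficit}
\tau(A)\ge\|F(I-P)\|_F^2=\|F\|_F^2-\tr(F^\top F\,ZPZ)=\sum_t(1-\alpha_t)\sigma_t^2 .
\end{equation}
Let $\xi=\min_i\err(F,\{i\})$, $\tau_0=\sum_{t\ge1}\sigma_t^2$ and $\tau_1=\sum_{t\ge2}\sigma_t^2$. Clearly $\xi\le\tau_0$. Theorem~\ref{thm:gs}, with one column and rank one, gives $\xi\le2\tau_1$. By~\eqref{eq:residual}, it suffices to show that $\tau(A)\ge(1-\epsilon)\xi$.

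{\bf Case $\epsilon\le1/2$.} Here $\sum_t\alpha_t\sigma_t^2\le2\epsilon\sigma_1^2$, and~\eqref{eq:deficit} gives
\[
\tau(A)\ge(1-2\epsilon)\tau_0+2\epsilon\tau_1\ge(1-2\epsilon)\xi+\epsilon\xi=(1-\epsilon)\xi .
\]

{\bf Case $\epsilon>1/2$.} Here $\sum_t\alpha_t\sigma_t^2\le\alpha_1\sigma_1^2+(2\epsilon-\alpha_1)\sigma_2^2\le\sigma_1^2+(2\epsilon-1)\sigma_2^2$. As $\sigma_2^2\le\tau_1$, inequality~\eqref{eq:deficit} gives $\tau(A)\ge(2-2\epsilon)\tau_1\ge(1-\epsilon)\xi$.
\end{proof}

Call column $i$ \emph{heavy} if $\ell_i>\epsilon/(2g-1)$, and \emph{light} otherwise. Algorithm~\ref{alg:repair} guesses the heavy columns of an optimal solution and completes them by linear programming. It then trades $2g-1$ light columns for $g$ columns supplied by Lemma~\ref{lem:repair}.

\begin{algorithm}[h]
\small
\caption{\label{alg:repair}\textsc{TrimAndRepair}}
\DontPrintSemicolon
\KwIn{$A^{(1)},\dots,A^{(g)}$, $k$, $\epsilon$}
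\KwOut{an $\epsilon$-accurate set}
\ForEach{set $H$ of heavy columns that omits at most $2g(g-1)$ heavy columns}{
  Record every feasible set $H\cup L$ in which $L$ consists of fewer than $g$ light columns\label{line:few}\;
  \If{$H$ together with all light columns is feasible}{
    Use Observation~\ref{obs:lp} to find a set $L$ of light columns such that $H\cup L$ is feasible\;
    Delete any $\min\{|L|,2g-1\}$ elements from $L$\;
    For each $j$, choose $i_j\in[n]$ minimizing $\Nloss_j(H\cup L\cup\{i_j\})$\;
    Record $H\cup L\cup\{i_1,\dots,i_g\}$\label{line:many}\;
  }
}
\Return{a smallest recorded set}
\end{algorithm}

\begin{theorem}\label{thm:c}
Algorithm~\ref{alg:repair} returns an $\epsilon$-accurate set of size at most the score optimum $c$. Its running time is $n^{O(g^2)}$ times a polynomial in the input size.
\end{theorem}

\begin{proof}
The running time is determined by the enumeration. Sets recorded in line~\ref{line:few} are $\epsilon$-accurate by Theorem~\ref{thm:pkb}. Deleting at most $2g-1$ light columns from a feasible set leaves score at least $k-2\epsilon$ in every group. Hence sets recorded in line~\ref{line:many} are $\epsilon$-accurate by Lemma~\ref{lem:repair}.

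Let $S^*$ be a feasible set of size $c$. In group $j$ it omits score at most $\epsilon$, so it omits at most $2g-2$ columns with $\ell_{ij}>\epsilon/(2g-1)$. Therefore the algorithm considers the set $H$ of heavy columns of $S^*$. Let $c'=c-|H|$. If $c'<g$, then $S^*$ itself is recorded. Otherwise, Observation~\ref{obs:lp} with $\theta_j=k-\epsilon-\sum_{i\in H}\ell_{ij}$ gives $|L|\le c'+g-1$. After the deletion $|L|\le c'-g$, so the recorded set has at most $|H|+(c'-g)+g=c$ elements.
\end{proof}

\section{Fair square-root sampling}\label{sec:sqrt}

We prove a statement that is more general than Theorem~\ref{thm:main}(a). Fix an error allowance $\eta\ge0$, and define
\[
p(t)=\frac{\sqrt{\eta^2+4t}-\eta}{2},\qquad \rho=\sum_{i=1}^np(\ell_i).
\]
The function $p$ is increasing and concave on $[0,\infty)$, and satisfies $p(t)(p(t)+\eta)=t$. In particular $p(t)\le\sqrt t$, and $p(t)\le t/\eta$ if $\eta>0$. We will show that roughly $\rho$ columns give $\Nloss_j^2\le1+\eta$ for all $j$.

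\medskip\noindent{\bf Sampling rates.}
All groups use the same rates
\begin{equation}\label{eq:rates}
s_i=\min\{1,\ p(\ell_i)+\ell_i+1/n\},\qquad D=\diag(s_1,\dots,s_n).
\end{equation}
Each group has its own coefficient matrix and column weights,
\begin{equation}\label{eq:weights}
X^{(j)}=D+P^{(j)}(I-D),\qquad w_{ij}=\frac{1-s_i}{s_i}\,\bigl\|X^{(j)}_{i,:}\bigr\|_2^2 ,
\end{equation}
where $X_{i,:}$ denotes the $i$-th row of $X$. The identity $I-X^{(j)}=(I-P^{(j)})(I-D)$ shows that these coefficients reproduce the top singular subspace, and also shrink the $i$-th residual column by the factor $1-s_i$. The weight $w_{ij}$ measures the variance caused by sampling column $i$ at rate $s_i$. The next lemma says that the shrinkage pays for the variance.

\begin{lemma}\label{lem:balance}
For all $i$ and $j$ we have $(1-s_i)^2+w_{ij}\le1+\eta$.
\end{lemma}

\begin{proof}
Write $s=s_i$, $\ell=\ell_i$, $P=P^{(j)}$ and $X=X^{(j)}$. If $s=1$ the left side is zero, so assume $s<1$. Then $s\ge p(\ell)+\ell$, and therefore
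\begin{equation}\label{eq:root}
s(s-\ell+\eta)\ge p(\ell)(p(\ell)+\eta)=\ell .
\end{equation}
We have $X_{i,:}=se_i^\top+P_{i,:}(I-D)$ and $\|P_{i,:}\|_2^2=P_{ii}\le\ell$. Hence
\[
\|X_{i,:}\|_2^2=s^2+2s(1-s)P_{ii}+\|P_{i,:}(I-D)\|_2^2\le s^2+(1+2s)\ell .
\]
Using $(1-s)(1+2s)\le1+s$, and then~\eqref{eq:root}, we obtain
\[
(1-s)^2+w_{ij}\le(1-s)^2+s(1-s)+\frac{(1+s)\ell}{s}=1-s+\ell+\frac{\ell}{s}\le1+\eta .\qedhere
\]
\end{proof}

\noindent{\bf Rounding for all groups at once.}
Independent sampling would control each group's error only in expectation. Markov's inequality is of no use here, because it multiplies the whole error by a factor larger than one. The following lemma replaces independent sampling. It inflates only the variance, and only slightly, at the price of leaving some coordinates fractional. Fractional values do no harm, as a selected column can be used with any coefficient.

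\begin{lemma}\label{lem:round}
For each $j\in[g]$, let $b_j,u_{1j},\dots,u_{nj}$ be vectors in a Euclidean space. Let $q\in[0,1]^n$, $J=\{i:0<q_i<1\}$ and $\delta,\nu\in(0,1]$. In deterministic time polynomial in the input size and $1/\nu$, one can find $x\in[0,1]^n$ such that
\[
|\supp x|\le\sum_iq_i+(g+1)(1+1/\delta)
\]
and, for every $j\in[g]$,
\[
\Bigl\|b_j-\sum_ix_iu_{ij}\Bigr\|^2\le\Bigl\|b_j-\sum_iq_iu_{ij}\Bigr\|^2+\sum_{i\in J}\bigl((1+\delta)q_i(1-q_i)+\nu\bigr)\|u_{ij}\|^2 .
\]
\end{lemma}

\begin{proof}
We start at $x=q$ and change only coordinates in $J$. Let $v_j=\sum_{i\in J}\|u_{ij}\|^2$. If $v_j=0$, the inequality for $j$ holds automatically. Otherwise we rescale the vectors with index $j$ so that $v_j=1$. Define
\[
\phi_j(x)=\Bigl\|b_j-\sum_ix_iu_{ij}\Bigr\|^2+(1+\delta)\sum_ix_i(1-x_i)\|u_{ij}\|^2 .
\]
The second term is nonnegative on $[0,1]^n$. So it suffices to reach a point with small support at which $\phi_j(x)\le\phi_j(q)+\nu$ for all $j$. We have the exact expansion
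\[
\phi_j(x+th)=\phi_j(x)+t\langle\nabla\phi_j(x),h\rangle+t^2Q_j(h),\qquad
Q_j(h)=\Bigl\|\sum_ih_iu_{ij}\Bigr\|^2-(1+\delta)\sum_ih_i^2\|u_{ij}\|^2 .
\]
By Cauchy--Schwarz, $|Q_j(h)|\le2$ for every unit vector $h$ supported on $J$. Set
\[
\beta=\frac{1+\ln g}{\nu},\qquad t_0=\frac1{2\beta\sqrt n},\qquad
\lambda_j=\exp\bigl(\beta(\phi_j(x)-\phi_j(q))\bigr),
\]
where the weights $\lambda_j$ are updated whenever $x$ changes. Let $J_x$ be the set of fractional coordinates of $x$. While $|J_x|>(g+1)(1+1/\delta)$, we make the following step.

\emph{The direction.} On $\reals^{J_x}$, the quadratic form $\sum_j\lambda_jQ_j$ has matrix $G-(1+\delta)\Delta$. Here $G_{ii'}=\sum_j\lambda_j\langle u_{ij},u_{i'j}\rangle$ is positive semidefinite, and $\Delta$ is its diagonal part. A coordinate with $G_{ii}=0$ gives a zero row and column. On the other coordinates, the matrix is congruent to $\Delta^{-1/2}G\Delta^{-1/2}-(1+\delta)I$. Its first term is positive semidefinite with trace at most $|J_x|$, and so has at most $|J_x|/(1+\delta)$ eigenvalues above $1+\delta$. Consequently the form is nonpositive on a subspace of dimension at least
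\[
\frac{\delta}{1+\delta}|J_x|>g+1 .
\]
We can therefore compute a unit vector $h$, supported on $J_x$, with
\begin{equation}\label{eq:direction}
\sum_j\lambda_jQ_j(h)\le0,\qquad \sum_ih_i=0,\qquad \langle\nabla\phi_j(x),h\rangle=0\quad\text{for all }j .
\end{equation}
Choose its sign so that $\langle x,h\rangle\ge0$. Replace $x$ by $x+th$, where $t\in(0,t_0]$ is the largest value for which $x+th\in[0,1]^n$.

\emph{The number of steps.} A step increases $\|x\|_2^2$ by at least $t^2$. Hence the sum of $t^2$ over all steps is at most $n$, and at most $n/t_0^2=4\beta^2n^2$ steps have $t=t_0$. Every other step makes a coordinate integral, after which that coordinate never changes. There are at most $n$ such steps.

\emph{The support.} The sum of the coordinates is preserved, so at most $\sum_iq_i$ coordinates end at one. At most $(g+1)(1+1/\delta)$ remain fractional.

\emph{The error.} Let $\Lambda=\sum_j\lambda_j$, which is initially $g$. By~\eqref{eq:direction}, a step multiplies $\lambda_j$ by $\exp(\beta t^2Q_j(h))$. The exponent has absolute value at most $2\beta t_0^2\le1$. Since $e^z\le1+z+z^2$ for $|z|\le1$, the new value of $\Lambda$ is at most
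\[
\Lambda+\beta t^2\sum_j\lambda_jQ_j(h)+4\beta^2t^4\Lambda\le\Lambda\,(1+t^2/n).
\]
Multiplying over all steps gives $\Lambda\le eg$ at termination. Thus $\phi_j(x)-\phi_j(q)\le(1+\ln g)/\beta=\nu$ for every $j$.
\end{proof}

\noindent{\bf The algorithm.}
The variance of sampling depends on the norms of the sampled columns, whereas Lemma~\ref{lem:balance} can pay only for their rank-$k$ residuals. Algorithm~\ref{alg:sqrt} therefore has two stages. The first selects a few columns per group, so that the weighted norm of what remains is close to that of the rank-$k$ residual. The second rounds the common rates.

\begin{algorithm}[h]
\small
\caption{\label{alg:sqrt}\textsc{FairRootSampler}}
\DontPrintSemicolon
\KwIn{$A^{(1)},\dots,A^{(g)}$, $k$, $\eta\ge0$}
\KwOut{$T\subseteq[n]$}
Compute $\rho$, and compute $s_i$, $X^{(j)}$ and $w_{ij}$ from~\eqref{eq:rates} and~\eqref{eq:weights}\;
$N\gets\rho+K+1$,\quad $\delta_1\gets\sqrt{K/N}$,\quad $\delta_2\gets\sqrt{g+1}/(\sqrt N+\sqrt K)$\;
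$\gamma\gets(1+\delta_1)(1+\delta_2)$,\quad $q_i\gets\min\{1,\gamma s_i\}$ for all $i$\;
\For{$j=1,\dots,g$}{
  $W^{(j)}\gets\diag(\sqrt{w_{1j}},\dots,\sqrt{w_{nj}})$\;
  $T_j\gets$ the set given by Theorem~\ref{thm:gs} for $A^{(j)}W^{(j)}$ and $r=\lfloor k+k/\delta_1\rfloor$\;
  $F^{(j)}\gets$ the residual of $A^{(j)}$ after projection onto its columns in $T_j$\;
  $b_j\gets F^{(j)}$,\quad $u_{ij}\gets q_i^{-1}F^{(j)}_{:,i}X^{(j)}_{i,:}$ for all $i$\;
}
$x\gets$ the output of Lemma~\ref{lem:round} for the Frobenius norm, $\delta=\delta_2$ and $\nu=\delta_2/n^2$\;
\Return{$T=T_1\cup\dots\cup T_g\cup\supp x$}
\end{algorithm}

\begin{theorem}\label{thm:sqrt}
For every $\eta\ge0$, Algorithm~\ref{alg:sqrt} runs in polynomial time and returns a set $T$ such that $\Nloss_j(T)^2\le1+\eta$ for all $j\in[g]$, and
\[
|T|\le\bigl(\sqrt{\rho+K+1}+\sqrt K+\sqrt{g+1}\bigr)^2 .
\]
\end{theorem}

\begin{proof}
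Since $N\ge g+1$, we have $\delta_2\le1$, so Lemma~\ref{lem:round} applies. Since $\rho\le n$ and $K\le gn$, the quantity $1/\nu$ is polynomially bounded, and so is the running time.

\emph{The size.} By~\eqref{eq:rates}, $\sum_is_i\le N$, and hence $\sum_iq_i\le\gamma N$. The first stage selects at most $K(1+1/\delta_1)$ columns. Therefore
\begin{align*}
|T|&\le(1+\delta_2)\bigl[(1+\delta_1)N+(1+1/\delta_1)K\bigr]+(1+1/\delta_2)(g+1)\\
&=(1+\delta_2)\bigl(\sqrt N+\sqrt K\bigr)^2+(1+1/\delta_2)(g+1)
=\bigl(\sqrt N+\sqrt K+\sqrt{g+1}\bigr)^2 .
\end{align*}

\emph{The first stage.} Fix a group and drop its index from $A,P,X,W,F,b,u_i,w_i$. Let $E=A(I-P)=A-A_k$ and $d_i=\|E_{:,i}\|_2^2$, so that $\sum_id_i=\tau(A)$. Write $F=(I-\Pi)A$, where $\Pi$ projects onto the columns of $A$ in $T_j$. The range of $\Pi$ contains the columns of $AW$ in $T_j$, so $\|FW\|_F^2\le\err(AW,T_j)$. As $r+1-k>k/\delta_1$, the factor in Theorem~\ref{thm:gs} is at most $1+\delta_1$. Also $\tau(AW)\le\|EW\|_F^2$, because $A_kW$ has rank at most $k$. Together these give
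\begin{equation}\label{eq:stage1}
\sum_iw_i\|F_{:,i}\|_2^2\le(1+\delta_1)\sum_iw_id_i .
\end{equation}

\emph{The second stage.} We bound the two terms on the right side of Lemma~\ref{lem:round}. For the first, $b-\sum_iq_iu_i=F(I-X)=(I-\Pi)E(I-D)$, so
\begin{equation}\label{eq:bias}
\Bigl\|b-\sum_iq_iu_i\Bigr\|_F^2\le\sum_i(1-s_i)^2d_i .
\end{equation}
For the second, let $0<q_i<1$. Then $q_i=\gamma s_i$, and $s_i\ge1/n$ gives $q_i(q_i-s_i)=\gamma(\gamma-1)s_i^2\ge\nu$. It follows that
\[
(1+\delta_2)q_i(1-q_i)+\nu\le(1+\delta_2)q_i(1-s_i).
\]
Since $\|u_i\|_F^2=\|F_{:,i}\|_2^2\|X_{i,:}\|_2^2/q_i^2$, the contribution of $i$ is at most
\[
\frac{(1+\delta_2)(1-s_i)}{\gamma s_i}\,\|X_{i,:}\|_2^2\,\|F_{:,i}\|_2^2=\frac{w_i\|F_{:,i}\|_2^2}{1+\delta_1}.
\]
By~\eqref{eq:stage1}, these contributions add up to at most $\sum_iw_id_i$.

The columns of $\sum_ix_iu_i$ lie in the span of the columns of $F$ indexed by $\supp x$. Using~\eqref{eq:residual}, \eqref{eq:bias} and Lemma~\ref{lem:balance}, we conclude that
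\[
\err(A,T)\le\err(F,\supp x)\le\Bigl\|F-\sum_ix_iu_i\Bigr\|_F^2
\le\sum_i\bigl((1-s_i)^2+w_i\bigr)d_i\le(1+\eta)\,\tau(A).\qedhere
\]
\end{proof}

It remains to compare $\rho$ with the score optimum, which the algorithm does not need to know.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $S^*$ be a feasible set of size $c$. Then $\sum_{i\in S^*}\ell_i\le K$ and $\sum_{i\notin S^*}\ell_i\le g\epsilon$. We apply concavity and monotonicity of $p$ on $S^*$, and $p(t)\le t/\eta$ outside it. For every $\eta>0$ this gives
\begin{equation}\label{eq:rho}
\rho\le c\,p(K/c)+g\epsilon/\eta .
\end{equation}
Take $\eta=\eta_0$. Then $c\,p(K/c)$ is the positive root of~\eqref{eq:R}, and $g\epsilon/\eta_0\le g$. Hence $\rho\le R+g$, and Theorem~\ref{thm:sqrt} gives part~(a). Part~(b) is Theorem~\ref{thm:c}. For the last assertion, if $c\le K$ then $c\le\sqrt{Kc}$. If $c>K$, then $\sqrt{KR}+K\le2K^{3/4}c^{1/4}$.
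\end{proof}

\noindent{\bf Smaller errors.}
Taking $\eta=\epsilon/k$ in~\eqref{eq:rho} gives $\rho\le\sqrt{Kc}+K$. So $\sqrt{Kc}+O(K^{3/4}c^{1/4}+K)$ columns give $\Nloss_j^2\le1+\epsilon/k$ for all $j$, which divides the excess squared error in Theorem~\ref{thm:pkb} by more than $k$. Taking $\eta=0$ in Theorem~\ref{thm:sqrt} gives $\rho=\sum_i\sqrt{\ell_i}$. With $\rho+O(\sqrt{K\rho}+K)$ columns, every group is then reconstructed at least as well as by its own truncated SVD.

\section{Conclusion}\label{sec:conclusion}

When $c$ columns reach the leverage-score threshold in $g$ groups, the error they certify can be attained with about $\min\{c,\sqrt{gkc}\}$ columns, and for small $\epsilon$ this is optimal in the worst case. Our results are theoretical: the running times are large polynomials, and we have not evaluated the algorithms on data. Faster versions are one direction for further work. Another is the second-order term in Theorem~\ref{thm:main}(a); we do not know whether $R+O(gk)$ columns always suffice.

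\end{document}
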